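\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{A scalar majorant for random Lindbladian ensembles\\ and their learning hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many approximate expectation values are needed to learn the dynamics of an
open quantum system? For Lindbladians with $M$ random couplings, Cheng and Bao
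gave lower bounds exponential in $M$, both for statistical queries (SQ) to the
output distribution and for process queries (QPStat) to the channel. We give a
short, self-contained proof. The Dyson series of any query is dominated,
coefficient by coefficient, by the exponential of the sum of the couplings, and
this domination passes to powers. The exponential tail bound then follows from
Markov's inequality and the moments of one scalar variable. The proof uses
neither L\'evy's lemma, nor McDiarmid's inequality, nor a reduction from
learning to decision. We also examine the hypotheses. The channel theorem of
Cheng and Bao omits a necessary nondegeneracy condition, and we prove that
the exponential bound holds unless the task can essentially be solved with no
queries at all.
\end{abstract}

\tableofcontents

\section{Introduction}

Markovian noise in a quantum device is described by a
Gorini--Kossakowski--Sudarshan--Lindblad (GKSL) generator, and experiments
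usually probe it through expectation values of limited precision. The
statistical query (SQ) model~\cite{Kea98} and its process version,
QPStat~\cite{WD23}, idealize this kind of access. For closed systems,
average-case lower bounds for learning random circuits are known in both
models~\cite{NIS25,WD24}.

Cheng and Bao~\cite{CB26} carried this program over to random Lindbladians.
Their proof has three layers. They first show that each query is a Lipschitz
function of the couplings. They then invoke concentration of measure: L\'evy's
lemma for a spherical ensemble and McDiarmid's inequality for a product
ensemble. Finally they quote reductions from learning to decision, which for
distributions require a second use of L\'evy's lemma. We know of no other proof
of their bounds.

A related question arises in analog simulation. Cai, Tong and
Preskill~\cite[Sec.~3]{CTP24} bound the \emph{mean} error caused by independent
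Hamiltonian perturbations by comparing a Dyson series with a scalar exponential.
For the \emph{tails} they too pass to a Lipschitz estimate and a concentration
theorem. Our observation is that this last step can be dropped. The comparison
also holds for every power of the series, and it only asks that the mixed
moments of the couplings be nonnegative, which is true on the sphere. In spirit
this is Cauchy's method of majorants, combined with the even-moment argument of
Hardy and Littlewood~\cite{HL35}.

The paper makes three contributions.
\begin{itemize}
\item[1.] \textbf{Tail bounds from a scalar majorant.}
One moment computation bounds the tail of every SQ and QPStat query, in both
ensembles and with explicit constants. This is the new step.
\item[2.] \textbf{A complete short proof of SQ and QPStat hardness.}
The remaining steps are a union bound and Chebyshev's inequality. The union
bound is the standard argument of answering every query from a fixed reference
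object~\cite{Kea98,Fel17}, in the direct form used by Nietner~\cite{Nie23}. We
include its few lines.
\item[3.] \textbf{The scope of the hypotheses.}
Two examples show which restrictions on the accuracy are necessary. We also
show that the mean-distance assumption of~\cite{CB26} can hold in the product
ensemble, but not on a full sphere of Lindbladians.
\end{itemize}

Sec.~\ref{sec:summary} states the theorems and Sec.~\ref{sec:discussion}
discusses them. The whole proof is in
Secs.~\ref{sec:prelim}--\ref{sec:far}. Sec.~\ref{sec:scope} concerns the
hypotheses and is not used in that proof.

\section{Summary of results}\label{sec:summary}

\subsection{Setup}

\begin{definition}[Random Lindbladian ensembles, cf.~\cite{CB26}]\label{def:ens}
Fix $t,\delta,C_G>0$ and let $M\ge2$. On a Hilbert space of any finite
dimension, let $\cL_{\rm ref}$ be a GKSL generator, and let $G_1,\dots,G_M$ be
Hermiticity-preserving superoperators with $\|G_j\|_{1\to1}\le C_G$.
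\begin{itemize}
\item[i.] In the \emph{spherical ensemble}, $\theta$ is uniform on $S^{M-1}$ and
$\cL(\theta)=\cL_{\rm ref}+\frac{\delta}{\sqrt M}\sum_j\theta_jG_j$.
\item[ii.] In the \emph{product ensemble}, the
$\theta_j\in[-\delta/M,\delta/M]$ are independent and
$\cL(\theta)=\cL_{\rm ref}+\sum_j\theta_jG_j$.
\end{itemize}
Every $\cL(\theta)$ in the support is required to be a GKSL generator. For a
fixed state $\rho_{\rm in}$ and a finite POVM $\{M_x\}_{x\in X}$, put
\[
\Lambda_\theta=e^{t\cL(\theta)},\qquad
P_\theta(x)=\Tr[M_x\Lambda_\theta(\rho_{\rm in})],\qquad Q=\E P_\theta .
\]
\end{definition}

\begin{definition}[Queries and average-case success]
A \emph{QPStat query} is a pair of Hermitian operators $(\rho,O)$ with
$\|\rho\|_1\le1$ and $\|O\|_\infty\le1$. A valid oracle returns
$\Tr[O\Lambda_\theta(\rho)]$ up to an error of at most $\tau$. An \emph{SQ
query} $\varphi:X\to[-1,1]$ is the special case $\rho=\rho_{\rm in}$,
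$O=\sum_x\varphi(x)M_x$.

An algorithm \emph{$(\alpha,\beta)$-solves} a task with $q$ queries if it makes
at most $q$ adaptive queries and, for a set of $\theta$ of measure at least
$\beta$, succeeds with probability at least $\alpha$ against every valid oracle.
\end{definition}

Deterministic algorithms have $\alpha=1$. Queries and answers are classical
data and computation is unlimited, so quantum algorithms count as randomized
ones. We take $0<\tau\le2$, since with a larger tolerance the oracle may always
return $0$. Throughout,
\begin{equation}
L_0=t\delta C_G,\qquad
\Gamma=6\exp\Bigl(-\frac{M\tau^2}{64L_0^2}\Bigr).
\end{equation}

\subsection{Learning hardness}

\begin{theorem}[Average-case SQ hardness of deciding]\label{thm:dec}
Let $M\ge8L_0^2/\tau$. Suppose an algorithm with $q$ SQ queries recognizes $Q$
with probability at least $\alpha$, and recognizes $P_\theta$ as a member of the
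ensemble with probability at least $\alpha$ on a set of measure at least
$\beta$, against every valid oracle. Then $q\ge(2\alpha-1)\beta/\Gamma$.
\end{theorem}

\begin{theorem}[Average-case SQ hardness of learning]\label{thm:sq}
Let $m=\E\,\dTV(P_\theta,Q)$ and $\epsilon<m/2$. An algorithm that
$(\alpha,\beta)$-learns $P_\theta$ to total variation error $\epsilon$ with $q$
SQ queries has
\begin{equation}\label{eq:main}
q\ \ge\ \frac1\Gamma\Bigl(\alpha\beta-\frac{24L_0^2}{M(m-2\epsilon)^2}\Bigr).
\end{equation}
In particular, if $m\to m_0>2\epsilon$ as $M\to\infty$, then
$q\ge\alpha\beta/(2\Gamma)$ for all large $M$.
\end{theorem}

\begin{theorem}[Average-case QPStat hardness of learning]\label{thm:qp}
Suppose an algorithm $(\alpha,\beta)$-learns $\Lambda_\theta$ to diamond-norm
error $\epsilon>0$ with $q$ QPStat queries.
\begin{itemize}
\item[(a)] For every $\eta>0$, either $q\ge\eta^2/\Gamma$, or the same task can
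be $(\alpha-\eta,\beta-\eta)$-solved with no queries.
\item[(b)] One has $q\ge(\alpha\beta-b)/\Gamma$, where
$b=\sup_H\Pr[\|\Lambda_\theta-H\|_\diamond\le\epsilon]$ and $H$ ranges over all
superoperators.
\item[(c)] If $\|G_j\|_\diamond\le C_G$ for all $j$, and
$m:=\E\|\Lambda_\theta-\E\Lambda_\theta\|_\diamond>2\epsilon$,
then~\eqref{eq:main} holds with this $m$.
\end{itemize}
\end{theorem}

The number $b$ is the success probability of the best fixed guess, called the
probability of trivial learning in~\cite{Nie23}. If each $G_j$ acts on at most
$k$ qubits, the norm hypothesis in (c) holds after multiplying $C_G$ by $2^k$.

\subsection{Comparison with the statements of Cheng and Bao}

For any $c<1/64$ and all large $M$, a fixed positive multiple of $1/\Gamma$
exceeds $\exp(cM\tau^2/L_0^2)$. This is the rate obtained in~\cite{CB26}, and it
absorbs their prefactors.

\paragraph{Decision.}
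Theorem~\ref{thm:dec} contains their Theorems~1 and~2, and does not need their
mean assumption.

\paragraph{Output distributions.}
With $Q$ the ensemble mean, as in their proof, their Assumption~1 says that
$m\to m_0>0$. Their Theorem~3 is stated on the sphere for all
$\epsilon\in(0,1)$, although the proof needs $\epsilon+\tau$ to be small
compared with $m_0$. Their Corollary~2 supplies the range
$\epsilon+\tau\le m_0/2$. Theorem~\ref{thm:sq} covers every $\epsilon<m_0/2$ in
both ensembles, and Example~\ref{ex:prod} shows that the constant $1/2$ is
optimal for the product ensemble. No larger $\epsilon$ is left open on the
sphere. There Proposition~\ref{prop:sphere} shows that $m\to0$, so their
Theorem~3 holds as printed, but vacuously. The asymptotic content of
Theorem~\ref{thm:sq} therefore lies in the product ensemble.

\paragraph{Channels.}
Their Theorems~4 and~12 assert an exponential bound for every $\epsilon>0$ with
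no lower bound on the spread of the ensemble. In that form they are false, since
a fixed guess may already succeed (Example~\ref{ex:sphere}). The omission is in
their Lemma~5, which has no separation hypothesis. Theorem~\ref{thm:qp}(a)
adds no hypothesis, and shows that success without queries is the only
obstruction, up to an arbitrarily small $\eta$. Parts (b) and (c) are criteria
that exclude it.

\section{Discussion and outlook}\label{sec:discussion}

L\'evy's lemma controls every Lipschitz function on the sphere. A query to
$e^{t\cL(\theta)}$ is a much more special function, because all its Taylor
coefficients are bounded at once. Using this reduces the problem to the case of
commuting scalars, where only the sum of the couplings matters. On the sphere
that sum is distributed as a multiple of one coordinate.

The distance from the target to a fixed hypothesis has no such expansion.
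However, it enters the argument once, while the queries enter $q$ times, so a
variance bound is enough for it. For this reason we do not need the exponential
far-from-$D$ estimate of~\cite{CB26}, and we do not reprove it. Nor do we treat
their cryptographic applications.

Our example of a hard spherical ensemble has Hamiltonian directions $G_j$. It
would be interesting to know which families of local jump operators keep a
constant spread in diamond norm while the whole sphere stays in the GKSL cone.

\section{Preliminaries}\label{sec:prelim}

\subsection{Centred coordinates}

We use two standard facts: GKSL generators form a closed convex cone, and
channels have norm one in both $\|\cdot\|_{1\to1}$ and $\|\cdot\|_\diamond$. Put
$A=t\,\E\cL(\theta)$ and $B_j=G_j/C_G$. Then $A$ is a GKSL generator,
$\|B_j\|_{1\to1}\le1$, and
\[
t\cL(\theta)=A+\sum_jy_jB_j,\qquad
y=\begin{cases}L_0\,\theta/\sqrt M&\text{(spherical)},\\
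tC_G(\theta-\E\theta)&\text{(product)}.\end{cases}
\]
In the product case $\E y_j=0$, $|y_j|\le2L_0/M$ and $\Var y_j\le L_0^2/M^2$. In
the spherical case we write $\theta=g/\|g\|_2$ with $g$ a standard Gaussian
vector, so that $\theta$ is independent of $\|g\|_2$.

\subsection{Perturbation formulas}

Differentiating $e^{(1-s)(A+V)}e^{sA}$ in $s$ gives Duhamel's formula, and
iterating it gives the Dyson series:
\begin{align}
e^{A+V}-e^A&=\int_0^1e^{(1-s)(A+V)}\,V\,e^{sA}\,ds\label{eq:duhamel}\\
&=\sum_{k\ge1}\ \int_{0\le s_1\le\dots\le s_k\le1}
e^{(1-s_k)A}\,V\,e^{(s_k-s_{k-1})A}\cdots V\,e^{s_1A}\,ds_1\cdots ds_k .
\label{eq:dyson}
\end{align}
The $k$th domain of integration has volume $1/k!$. For a multi-index
$\nu\in\mathbb N^M$ we write $|\nu|=\sum_j\nu_j$, $\nu!=\prod_j\nu_j!$ and
$y^\nu=\prod_jy_j^{\nu_j}$.

\section{Queries to random Lindbladian ensembles}\label{sec:queries}

\subsection{The scalar majorant}

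We call $\Tr[Oe^A(\rho)]$ the \emph{reference value} of the query $(\rho,O)$. It
does not depend on $\theta$.

\begin{lemma}[Moments and tail of one query]\label{lem:tail}
Fix a query, let $u=\Tr[O(\Lambda_\theta-e^A)(\rho)]$, and put
$\sigma^2=8L_0^2/M$. For both signs and every integer $n\ge0$,
\begin{equation}\label{eq:moment}
\E(1\pm u)^n\le e^{n^2\sigma^2/2}.
\end{equation}
Consequently $\Pr[|u|>\tau]\le\Gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1: Domination.}
Insert $V=\sum_jy_jB_j$ in~\eqref{eq:dyson}. Every factor $B_j$ or $e^{sA}$ has
norm at most one, so each word $y_{j_1}\cdots y_{j_k}$ contributes to $u$ with a
coefficient of modulus at most $1/k!$. Thus the Taylor coefficients of $1\pm u$
are bounded in modulus by those of $e^S$, where $S=\sum_jy_j$. This relation is
preserved when power series are multiplied, so $(1\pm u)^n$ is dominated in the
same way by $e^{nS}$. Since $y$ is bounded, we may integrate term by term:
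\[
\E(1\pm u)^n\ \le\ Z_n:=\sum_\nu\frac{n^{|\nu|}}{\nu!}\,|\E y^\nu| .
\]

\emph{Step 2: The scalar sum.}
On the sphere, $\E y^\nu=0$ by symmetry unless every $\nu_j$ is even. Hence all
mixed moments are nonnegative, and $Z_n=\E e^{nS}$. By rotation invariance $S$
has the law of $L_0\theta_1$. Its odd moments vanish, and Jensen's inequality
gives $\E g_1^{2k}=\E\|g\|_2^{2k}\,\E\theta_1^{2k}\ge M^k\,\E\theta_1^{2k}$.
Therefore
\[
Z_n\le\E e^{nL_0g_1/\sqrt M}=e^{n^2L_0^2/(2M)} .
\]
In the product case $Z_n$ factorizes, and the linear term of each factor is
zero. With $w=2nL_0/M$,
\[
Z_n\le(e^w-w)^M\le e^{Mw^2}=e^{4n^2L_0^2/M}.
\]
Here we used $e^w-w\le1+w^2$ for $w\le1$, and $e^w\le e^{w^2}$ for $w\ge1$. This
proves~\eqref{eq:moment} in both cases.

\emph{Step 3: Markov's inequality.}
Let $n$ be the largest even integer with $n\le\tau/(2\sigma^2)$. Then
$(1\pm u)^n\ge0$. Since $1+\tau\ge e^{\tau/2}$ for $\tau\le2$,
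\[
\Pr[\pm u>\tau]\le e^{n^2\sigma^2/2-n\tau/2}\le e^{-n\tau/4}
\le e^{\tau/2-\tau^2/(8\sigma^2)}\le\Gamma/2 .\qedhere
\]
\end{proof}

\subsection{Removing the queries}

Given an algorithm $\cA$ with $q$ queries, let $\cA_0$ be the algorithm that
runs $\cA$ and answers each query itself with the reference value. It never
calls the oracle.

\begin{lemma}[Reference answers, cf.~\cite{Fel17,Nie23}]\label{lem:remove}
There is a valid oracle for each $\theta$ such that $\cA$ and $\cA_0$, run with
the same coins, give different outputs with probability at most $q\Gamma$ over
$\theta$ and the coins.
\end{lemma}

\begin{proof}
Let the oracle return the reference value when that is within $\tau$ of the true
value, and the true value otherwise. Fix the coins. The simulated run in $\cA_0$
produces a list of at most $q$ queries that does not depend on $\theta$. By
Lemma~\ref{lem:tail}, outside a set of $\theta$ of measure at most $q\Gamma$,
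the oracle returns the reference value on the whole list. For those $\theta$ the
two runs agree step by step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
By~\eqref{eq:moment} with $n=1$, and since $\sigma^2\le\tau$, every query has
$|\E u|\le e^{\tau/2}-1\le\tau$. So the reference values form a valid oracle for
$Q$, and $\cA_0$ outputs ``$Q$'' with probability at least $\alpha$. On a set of
$\theta$ of measure at least $\beta$, the algorithm $\cA$ gives the other output
with probability at least $\alpha$. For such $\theta$ the two differ with
probability at least $2\alpha-1$. Hence $(2\alpha-1)\beta\le q\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qp}(a) and (b)]
Suppose $q\Gamma<\eta^2$. By Lemma~\ref{lem:remove} and Markov's inequality, the
set of $\theta$ on which $\cA$ and $\cA_0$ differ with probability more than
$\eta$ has measure less than $\eta$. So $\cA_0$ solves the task with parameters
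$(\alpha-\eta,\beta-\eta)$, which proves (a).

The output of $\cA_0$ is independent of $\theta$, so it succeeds with overall
probability at most $b$. The algorithm $\cA$ succeeds with overall probability
at least $\alpha\beta$. Hence
\begin{equation}\label{eq:guess}
\alpha\beta\le b+q\Gamma,
\end{equation}
which proves (b).
\end{proof}

\begin{remark}[Assumed concentration]
Theorem~12 of~\cite{CB26} lists a tail bound about the mean channel among its
hypotheses. If one starts from that hypothesis, the proofs of (a) and (b) apply
unchanged, with the mean channel as reference and the assumed bound as $\Gamma$.
\end{remark}

\section{Far from any fixed hypothesis}\label{sec:far}

It remains to bound the success probability of a fixed guess in terms of $m$.

\subsection{A variance bound}

The following is a standard estimate of Efron--Stein type~\cite{ES81}.

\begin{lemma}[Variance of a Lipschitz function]\label{lem:var}
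If $|h(y)-h(y')|\le\|y-y'\|_1$ on the support of $y$, then
$\Var h(y)\le6L_0^2/M$.
\end{lemma}

\begin{proof}
Extend $h$ to $\mathbb R^M$ by $h(z)=\inf_{y'}(h(y')+\|z-y'\|_1)$, which keeps
the Lipschitz bound~\cite{McS34}. Suppose $z$ has independent coordinates. The
increments $\E[h(z)\mid z_1,\dots,z_j]-\E[h(z)\mid z_1,\dots,z_{j-1}]$ are
orthogonal. Given the earlier coordinates, the $j$th increment is a centred
$1$-Lipschitz function of $z_j$, so its variance is at most $\Var z_j$. Hence
$\Var h(z)\le\sum_j\Var z_j$. Taking $z=y$ settles the product case.

On the sphere take $z=L_0g/M$, so that $\Var h(z)\le L_0^2/M$. Moreover,
\[
|h(y)-h(z)|\le\sqrt M\,\|y-z\|_2=L_0\Bigl|1-\frac{\|g\|_2}{\sqrt M}\Bigr|
\le L_0\Bigl|1-\frac{\|g\|_2^2}{M}\Bigr| ,
\]
and the right side has second moment $2L_0^2/M$. Thus
$\Var h(y)\le(1+\sqrt2)^2L_0^2/M\le6L_0^2/M$.
\end{proof}

\subsection{Average-case learning complexity}

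\begin{proof}[Proof of Theorem~\ref{thm:sq} and Theorem~\ref{thm:qp}(c)]
Let the target $T$ be $P_\theta$ with the norm $\frac12\|\cdot\|_1$, or
$\Lambda_\theta$ with the diamond norm. In both cases $m=\E\|T-\E T\|$. Fix a
hypothesis $H$ and put $h=\|T-H\|$. By the triangle and Jensen inequalities,
\[
m\le\E\|T-H\|+\|H-\E T\|\le2\,\E h .
\]
Duhamel's formula~\eqref{eq:duhamel}, applied to two generators of the ensemble,
shows that $T$ changes in norm by at most $\|y-y'\|_1$ between $y$ and $y'$. So
Lemma~\ref{lem:var} applies to $h$, and Chebyshev's inequality gives
\[
\Pr[h\le\epsilon]\le\frac{6L_0^2/M}{(m/2-\epsilon)^2}
=\frac{24L_0^2}{M(m-2\epsilon)^2}.
\]
This bounds $b=\sup_H\Pr[\|T-H\|\le\epsilon]$. The derivation
of~\eqref{eq:guess} applies to either target, and~\eqref{eq:main} follows.
\end{proof}

\section{Explicit models and the scope of the hypotheses}\label{sec:scope}

\subsection{Two local models}

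Write $\cD[J](\rho)=J\rho J^\dagger-\frac12\{J^\dagger J,\rho\}$.

\begin{example}[Random fields on the sphere]\label{ex:sphere}
Take $M$ qubits, $\cL_{\rm ref}=0$, $C_G=2$, $t\delta\le\pi/2$, and
\[
G_j=-i[Z_j,\cdot\,]=\tfrac12\bigl(\cD[I-iZ_j]-\cD[I+iZ_j]\bigr).
\]
These are linear combinations of local dissipators, as Definition~1
of~\cite{CB26} requires. By~\eqref{eq:duhamel},
$\|\Lambda_\theta-\mathrm{id}\|_\diamond\le2t\delta$ for all $\theta$. So no
queries are needed when $\epsilon\ge2t\delta$, contrary to Theorems~4 and~12
of~\cite{CB26} as printed.

For smaller $\epsilon$ the same ensemble is hard. The unitary that implements
$\Lambda_\theta$ has eigenvalues $e^{\pm i\phi}$, where
$\phi=t\delta\|\theta\|_1/\sqrt M\le\pi/2$. An equal superposition of the two
eigenvectors gives
$\|\Lambda_\theta-\mathrm{id}\|_\diamond\ge2\sin\phi\ge4\phi/\pi$. Also
$\sqrt{2/\pi}=\E|g_1|\le\sqrt M\,\E|\theta_1|$, so
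$\E\|\Lambda_\theta-\mathrm{id}\|_\diamond\ge(4/\pi)\sqrt{2/\pi}\,t\delta\ge t\delta$.
Applying~\eqref{eq:moment} with $n=1$ to the system together with an idle
ancilla gives $\|\E\Lambda_\theta-\mathrm{id}\|_\diamond\le e^{\sigma^2/2}-1\to0$.
Hence $\liminf m\ge t\delta$, and Theorem~\ref{thm:qp}(c) gives an exponential
bound for every $\epsilon<t\delta/2$.
\end{example}

\begin{example}[Random branching with independent rates]\label{ex:prod}
Take $2M+1$ qubits, labelled $0$ and $(j,\pm)$, and let
$\cD_{j,\pm}=\cD[\sigma^+_{j,\pm}\sigma^-_0]$. Put $\delta=1$, $C_G=4$,
\[
\cL_{\rm ref}=\frac1M\sum_j(\cD_{j,+}+\cD_{j,-}),\qquad G_j=\cD_{j,+}-\cD_{j,-}.
\]
Let $\theta_j=1/M$ with probability $p\in(0,1)$ and $\theta_j=0$ otherwise. All
rates are nonnegative. Excite only qubit $0$, and measure the position of the
excitation at time $t$. With $\kappa=1-e^{-2t}$,
\[
P_\theta(0)=1-\kappa,\qquad
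P_\theta(j,\pm)=\frac\kappa2\Bigl(\frac1M\pm\theta_j\Bigr).
\]
Thus $m=\kappa p(1-p)$ for every $M$, and Theorem~\ref{thm:sq} gives an
exponential bound for $\epsilon<m/2$. On the other hand, the distance from
$P_\theta$ to the distribution at $\theta=0$ is $\kappa\|\theta\|_1/2$, which
tends in probability to $m/(2(1-p))$. For any larger $\epsilon$, that fixed guess
succeeds with probability tending to one. Letting $p\to0$ shows that the
constant $1/2$ cannot be increased. The same factor of two appears in the
general bound of~\cite[Eq.~(1.18)]{Nie23}.
\end{example}

\subsection{The mean assumption on the sphere}

\begin{proposition}[Positivity forces the mean distance to vanish]\label{prop:sphere}
In the spherical ensemble of Definition~\ref{def:ens},
\[
\E\,\dTV(P_\theta,Q)\le\Bigl(L_0+3\sqrt{L_0+L_0^3}\Bigr)M^{-1/6}.
\]
\end{proposition}

\begin{proof}
Index the distributions by $y$, which is uniform on the sphere of radius
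$r=L_0/\sqrt M$. By convexity, every point $z$ of the enclosed ball gives a GKSL
generator and so a probability vector $P_z$. Expanding~\eqref{eq:dyson} about
that generator shows that $\|\partial_jP_z\|_1\le1$ and
$\|\partial_j^2P_z\|_1\le1$. Put $\eta=M^{-1/6}$, $s=\eta r$ and $z=(1-\eta)y$.

\emph{Step 1: Positivity bounds the gradient.}
The points $z\pm se_j$ lie in the ball, so $P_{z\pm se_j}(x)\ge0$. Taylor's
formula then gives $s|\partial_jP_z(x)|\le P_z(x)+R_j(x)$, where $R_j(x)$ is the
sum of the moduli of the two second-order remainders and
$\sum_xR_j(x)\le s^2$. Since $Ms^2\le L_0^2$,
\[
\sum_x\|\nabla P_z(x)\|_\infty\le\frac{1+L_0^2}{s},\qquad
\sum_x\|\nabla P_z(x)\|_1\le M .
\]
Using $\|v\|_2^2\le\|v\|_1\|v\|_\infty$ and the Cauchy--Schwarz inequality, we
obtain $\sum_x\|\nabla P_z(x)\|_2\le\sqrt{M(1+L_0^2)/s}$.

\emph{Step 2: The gradient bounds the spread.}
We use the spherical form of the Maurey--Pisier rotation argument~\cite{Pis86}.
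Let $y'$ be an independent copy of $y$ and $z'=(1-\eta)y'$. Follow the half
great circle that starts at $z$ and passes through $z'$. Its length is at most
$\pi r$. By rotation invariance, at each fixed arc length the position is
uniform, and the direction is a uniform unit tangent vector given the position.
Integrating the modulus of the directional derivative gives, for every smooth
$F$,
\[
\E|F(z)-F(z')|\le\frac{\pi r}{\sqrt{M-1}}\,\E\|\nabla F(z)\|_2 .
\]
Apply this to $F(z)=P_z(x)$ and sum over $x$. By Step~1,
$\E\|P_z-P_{z'}\|_1\le\pi\sqrt{2(1+L_0^2)r/\eta}$. Finally
$\|P_y-P_z\|_1\le\eta\|y\|_1\le\eta L_0$, so Jensen's inequality gives
\[
\E\,\dTV(P_y,Q)\le\tfrac12\E\|P_y-P_{y'}\|_1
\le\eta L_0+\pi\sqrt{(1+L_0^2)r/(2\eta)} .
\]
Since $r/\eta=L_0M^{-1/3}$, the claim follows.
\end{proof}

\begin{remark}[The amplitude-damping chain]
In Sec.~IX of~\cite{CB26} a nonzero limiting mean is found for a damping chain.
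That model has $\cL_{\rm ref}=0$ and rates proportional to the signed
coordinates $\theta_j$. Its generators are not of GKSL form when some
$\theta_j<0$, so it does not conflict with Proposition~\ref{prop:sphere}.
\end{remark}

\end{document}
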